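\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\def\eps{\varepsilon}
\def\EE{\mathbb{E}}
\def\W{\mathcal{W}}
\def\Q{\mathcal{Q}}
\def\U{\mathbf{U}}
\def\hd{\mathtt{t}}
\def\dc{\delta_{\square}}
\DeclareMathOperator{\loss}{loss}

\begin{document}
\title{What motif sampling determines about a sparse network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motif sampling observes a network through the subgraph induced on a random homomorphic copy of a small tree. We ask how much of a sparse network can be recovered from the resulting conditional homomorphism densities. For regular networks of arbitrary degree $d$, we show that these densities determine the network, in normalized cut distance, up to an error between $\mathtt{s}/4$ and $\mathtt{s}$, where $\mathtt{s}$ is the fraction of edges that must be removed to leave components of $O(d)$ nodes. In particular, the network is determined if and only if it is hyperfinite at the scale of its degree. This bridges the inverse counting lemma for dense graphs and the Newman--Sohler theorem for bounded degree graphs. We also prove that the densities are Lipschitz in the same distance, with a constant independent of the sparsity. Both results have versions that assume only a bound on the maximum degree. As an application, motif sampling does not determine a small-world network, but it does determine its triangle transform.
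\end{abstract}
\maketitle

\section{Introduction}

A large network is usually studied through small samples, so one would like to know what a given sampling method can reveal. For two classical methods the answer is known. Subgraphs induced on independently chosen nodes determine a dense graph up to small cut distance \cite{BCLSV}. Neighborhoods of random nodes determine a bounded degree graph up to a few edges, provided that the graph is \emph{hyperfinite}, meaning that removing a few edges breaks it into pieces of bounded size \cite{NS,Elek}. Neither theorem applies to a network whose degree $d$ is large but much smaller than its number $n$ of nodes. Independent nodes are then almost never adjacent, and neighborhoods are not of bounded size.

Lyu, M\'emoli and Sivakoff \cite{LMS} proposed \emph{motif sampling} for sparse networks. One draws a random homomorphism from a small motif $F$, typically a tree, and records which further edges appear on its image. The probability of seeing a given set $H$ of further edges is the \emph{conditional homomorphism density} (CHD) of $H$ given $F$. They gave Markov chains that compute CHDs, and they proved that networks close in cut distance have close CHDs. Here we study the opposite direction:
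\begin{center}
\emph{If two sparse networks have the same CHDs, how far apart can they be?}
\end{center}
Two networks of density $p=d/n$ are always within cut distance $p$, so the meaningful distance is $\dc/p$. At this scale the forward direction also needs a new argument. For a tree on $k$ nodes, the bound in \cite[Prop.~4.1]{LMS} has order $\dc/p^{k-1}$, which is too large by a factor $p^{-(k-2)}$.

\subsection{Approach and contribution}
All of the following results are uniform in $n$ and $d$.
\begin{itemize}
\item On regular networks, CHDs given a tree are Lipschitz in $\dc/p$. The constant is at most eight times the total number of motif edges (Theorem \ref{thm:stability}).
\item Conversely, these CHDs determine a regular network up to an error between $\mathtt{s}/4$ and $\mathtt{s}$, where $\mathtt{s}$ is its fraction of long-range edges (Theorems \ref{thm:inverse} and \ref{thm:lower}, Corollary \ref{cor:ambiguity}). The constant $1/4$ is attained.
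\item The upper bound is achieved with a bounded number of samples of one tree motif (Corollary \ref{cor:sampling}). A motif transform can be recoverable even when the network is not (Corollary \ref{cor:transform}).
\end{itemize}

The main difficulty is the upper bound. We must cut two networks into matching pieces while knowing only their motif statistics. The bounded degree arguments enumerate neighborhood types or small connected sets. Our pieces have order $d$ nodes, so a sample never contains one. We instead relax the partitioning problem to a convex program and run a fixed number of gradient steps. Every iterate is a uniform limit of linear combinations of rooted homomorphism densities. After random rounding, the distribution of the pieces, viewed as dense graphons, therefore depends only on the motif statistics.

\subsection{Background and related work}
The normalized densities $\tau_p$ used below were introduced by Frenkel \cite{Frenkel} to interpolate between dense and bounded degree convergence. He studied spectra, graph polynomials and limit objects. On regular networks his densities are exactly the CHDs given a tree. We are not aware of earlier work relating them to the normalized cut distance.

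Sparse graph limit theory usually divides the density of $H$ by $p^{e(H)}$ \cite{BR}. With that normalization there is no general counting lemma \cite{BCCZ}. The results we know that are closest to Theorem \ref{thm:stability} are the counting lemma for graphexes with bounded marginals \cite[Sec.~6]{BCCL}, whose metric is built from the operator norm, and the counting lemma for cycles under Schatten norm bounds \cite{Pascadi}. Our proof uses the familiar connection between the cut norm and Grothendieck's inequality \cite{AN}.

The outline of our inverse theorem, which is to partition both networks by the same local rule and then match the pieces, is that of Newman and Sohler \cite{NS}. Their work builds on the partition oracles of \cite{HKNO}; see also Elek \cite{Elek}. Schramm \cite{Schramm} showed that local statistics detect hyperfiniteness at bounded degree, and Lov\'asz \cite{LovHyp} explained this through a linear relaxation. Their estimates lose a logarithmic factor; compare Remark \ref{rmk:transfer}. Our rounding is a continuous form of that of Kleinberg and Tardos \cite{KT}. The lower bound adapts a compactness observation of Alon \cite[Prop.~19.10]{LovBook}; see \cite{FPS} for a related bounded degree result. What is new is the treatment of unbounded degree, through Lemma \ref{lem:refine} and Proposition \ref{prop:descent}, and the resulting two-sided bound with absolute constants.

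\subsection{Organization}
Section \ref{sec:stability} states the stability inequalities and Section \ref{sec:inverse} states the recovery theorems. Section \ref{sec:examples} contains examples. Proofs are given in Appendices \ref{app:stability}--\ref{app:lower}.

\subsection{Notation}
A \emph{graphon} is a symmetric measurable function $U:[0,1]^2\to[0,1]$. As in \cite{LMS}, a network with node weights and symmetric edge weights in $[0,1]$ is identified with its block graphon. A \emph{motif} is a simple graph $H$ with $v(H)\ge1$ nodes and $e(H)$ edges. We write
\[
\hd(H,U)=\int\prod_{ij\in E(H)}U(x_i,x_j)\,dx,\qquad \hd(H,U\,|\,F)=\frac{\hd(F+H,U)}{\hd(F,U)}.
\]
In the second expression, which is the CHD, $F$ and $H$ are edge-disjoint motifs on the same nodes and $F+H$ is their union. The cut norm is $\|D\|_\square=\sup_{S,T}|\int_{S\times T}D|$. The cut distance is $\dc(U,W)=\inf_\varphi\|U-W^\varphi\|_\square$, taken over measure-preserving bijections $\varphi$.

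For $p\in(0,1]$, let $\W_p$ be the set of graphons with $\int U(x,y)\,dy\le p$ for every $x$. We call $U$ \emph{$p$-regular} if equality holds for every $x$. A $d$-regular graph on $n$ nodes is $d/n$-regular in this sense. For connected $H$ and $U\in\W_p$, put
\[
\tau_p(H,U)=\hd(H,U)/p^{v(H)-1}\in[0,1].
\]
The upper bound follows by keeping a spanning tree and integrating out leaves. If $U$ is $p$-regular and $F$ is a tree, then $\tau_p(F,U)=1$, so
\begin{equation}\label{eq:chd}
\hd(H,U\,|\,F)=\tau_p(F+H,U).
\end{equation}
For a connected motif $F$ on $[r]=\{1,\dots,r\}$ with $r\ge2$, let
\[
U_F(x_1,x_r)=p^{2-r}\int\prod_{ij\in E(F)}U(x_i,x_j)\,dx_2\cdots dx_{r-1}.
\]
Then $\|U_F\|_1=p\,\tau_p(F,U)$, and $U^F=U_F/\|U_F\|_1$ is the \emph{motif transform} of \cite{LMS}.

\section{Stability inequalities for sparse networks}\label{sec:stability}

We first show that $\dc/p$ controls the observables of motif sampling. No pseudorandomness is assumed.

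\begin{thm}[Stability at every density]\label{thm:stability}
Let $U,W\in\W_p$, put $\delta=\dc(U,W)/p$, and let $F$ be a connected motif with at least two nodes. Then
\begin{equation}\label{eq:counting}
|\tau_p(F,U)-\tau_p(F,W)|\le 8e(F)\,\delta.
\end{equation}
If $\hd(F,U)$ and $\hd(F,W)$ are positive, then also
\begin{equation}\label{eq:observables}
|\hd(H,U\,|\,F)-\hd(H,W\,|\,F)|\le\frac{8(2e(F)+e(H))\,\delta}{\tau_p(F,U)},
\qquad
\dc(U^F,W^F)\le\frac{16e(F)\,\delta}{\tau_p(F,U)}.
\end{equation}
\end{thm}

By \eqref{eq:chd} and \eqref{eq:counting}, the CHDs given a tree of two $p$-regular networks differ by at most $8e(F+H)\delta$.

\begin{rmk}
Inequality \eqref{eq:counting} is optimal up to the factor $8$. Let $U$ be the indicator of $1/p$ diagonal blocks of side $p$, and let $W=(1-\epsilon)U$. Then $\delta=\epsilon$, and the left side equals $1-(1-\epsilon)^{e(F)}$.

The maximum degree cannot be replaced by the average degree. Take $U\equiv p$, and obtain $W$ by raising its value to $1$ on a diagonal block of side $p^{3/5}$. As $p\to0$ we have $\dc(U,W)=o(p)$. Yet the CHD of the closing edge given a two-edge path tends to $0$ for $U$ and to $1$ for $W$.
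\end{rmk}

\section{Recovering a network from its motif statistics}\label{sec:inverse}

\subsection{Long-range edges and the inverse inequality}

We say that $U,W\in\W_p$ are \emph{$(k,\eta)$-close} if $|\tau_p(H,U)-\tau_p(H,W)|\le\eta$ for all connected $H$ with at most $k$ nodes. For regular networks, this says that all CHDs given trees with at most $k$ nodes agree within $\eta$.

\begin{dfn}[Long-range fraction]
For $U\in\W_p$ and $K\ge1$, let
\[
\mathtt{s}_K(U)=\inf\ \frac1p\int U(x,y)\,\mathbf 1(\text{$x,y$ lie in different parts})\,dx\,dy,
\]
where the infimum is over finite partitions of $[0,1]$ into sets of measure at most $Kp$.
\end{dfn}

For a $d$-regular graph, $\mathtt{s}_K$ is the least fraction of edges cut by a partition into groups of at most $Kd$ nodes, with nodes allowed to be split between groups. It is non-increasing in $K$. The following is the main result.

\begin{thm}[Inverse stability inequality]\label{thm:inverse}
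For every $K\ge1$ and $\eps>0$, there are $k\ge1$ and $\eta>0$ such that the following hold for all $p\in(0,1]$ and all $(k,\eta)$-close $U,W\in\W_p$.
\begin{enumerate}
\item[(i)] $\dc(U,W)/p\le 2\mathtt{s}_K(U)+\eps$.
\item[(ii)] If $U$ and $W$ are $p$-regular, then $\dc(U,W)/p\le \mathtt{s}_K(U)+\eps$.
\end{enumerate}
\end{thm}

Nothing is assumed about partitions of $W$. When $p\ge1/K$ we have $\mathtt{s}_K(U)=0$, and the statement reduces to the qualitative inverse counting lemma for dense graphs. The next theorem shows that the term $\mathtt{s}_K$ is needed for \emph{every} network.

\begin{thm}[Long-range edges cannot be recovered]\label{thm:lower}
For every $k\ge1$ and $\eta>0$, there is $K\ge1$ with the following property. For all $p\in(0,1]$, every $U\in\W_p$ is $(k,\eta)$-close to some $W\in\W_p$ with
\[
\dc(U,W)/p\ge \mathtt{s}_K(U)/4.
\]
If $U$ is $p$-regular, then $W$ can be chosen $p$-regular.
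\end{thm}

The two bounds match when applied to a sequence $\U=(U_n)$ with $U_n\in\W_{p_n}$. Define its \emph{long-range fraction} and its \emph{ambiguity} by
\[
\mathtt{s}(\U)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathtt{s}_K(U_n),\qquad
\mathtt{a}(\U)=\sup_{(W_n)}\limsup_{n\to\infty}\frac{\dc(U_n,W_n)}{p_n}.
\]
The supremum is over all $W_n\in\W_{p_n}$ such that $\tau_{p_n}(H,U_n)-\tau_{p_n}(H,W_n)\to0$ for every connected $H$. When the $U_n$ are $p_n$-regular, let $\mathtt{a}_{\rm reg}(\U)$ be the same supremum over $p_n$-regular $W_n$.

\begin{cor}[Ambiguity of motif sampling]\label{cor:ambiguity}
For every sequence, $\mathtt{s}(\U)/4\le\mathtt{a}(\U)\le2\mathtt{s}(\U)$. For every regular sequence,
\[
\mathtt{s}(\U)/4\le\mathtt{a}_{\rm reg}(\U)\le\mathtt{s}(\U).
\]
In particular, CHDs given trees determine a regular sequence up to cut distance $o(p_n)$ if and only if $\mathtt{s}(\U)=0$.
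\end{cor}

\subsection{Finite samples and motif transforms}

A random homomorphism $T\to U$ is a point of $[0,1]^{V(T)}$ with density proportional to $\prod_{ij\in E(T)}U(x_i,x_j)$. The \emph{induced sample} is the matrix $(U(x_i,x_j))_{i\ne j}$.

\begin{cor}[Reconstruction from boundedly many samples]\label{cor:sampling}
For every $K\ge1$ and $\eps>0$, there are a tree $T$ and an integer $N$ with the following property. From $p$ and $N$ independent induced samples of $T$ in a $p$-regular network $U$, one can select a network $\widehat U$ such that $\dc(U,\widehat U)/p\le\mathtt{s}_K(U)+\eps$ with probability at least $1-\eps$.
\end{cor}

Motif transforms were proposed in \cite{LMS} for suppressing weak connections. When a transform suppresses the long-range edges, it becomes recoverable.

\begin{cor}[Recovery of motif transforms]\label{cor:transform}
Let $F$ be a connected motif on $[r]$, $r\ge2$, with an automorphism exchanging $1$ and $r$. Then $U_F\in\W_p$ whenever $U\in\W_p$. For every $K\ge1$ and $\eps>0$ there are $k,\eta$, independent of $p$, such that
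\[
\dc(U^F,W^F)\le\frac{2\mathtt{s}_K(U_F)+\eps}{\tau_p(F,U)}
\]
for all $(k,\eta)$-close $U,W\in\W_p$ in which $F$ has positive density.
\end{cor}

\begin{rmk}
The proofs use compactness and give no explicit values of $k$, $\eta$ or $N$. They also use all tree motifs, and we do not know whether chain motifs suffice. For irregular networks the hypothesis must involve $\tau_p$ and not only CHDs. For instance, all indicators of diagonal blocks have the same CHDs given a tree, whatever the block sizes.
\end{rmk}

\section{Examples}\label{sec:examples}

In both examples $p=p_n\to0$.

\begin{ex}[Networks without local structure]
Let $U_n\equiv p$. Then $\mathtt{s}_K(U_n)\ge1-Kp$, so $\mathtt{s}(\U)=1$. If $W$ is $p$-regular, then $W/p$ is a probability density with uniform marginals. Hence $p^{-1}\int_{S\times T}(W-p)$ is the covariance of two indicators and has absolute value at most $1/4$. Thus $\mathtt{a}_{\rm reg}(\U)=1/4$, and the lower constant in Corollary \ref{cor:ambiguity} is attained. \hfill$\blacktriangle$
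\end{ex}

\begin{ex}[Small-world networks]
Let $|x-y|$ denote distance on the circle $\mathbb R/\mathbb Z$, and fix $\beta\in[0,1)$. The $p$-regular network
\[
U(x,y)=(1-\beta)\mathbf 1(|x-y|\le p/2)+\beta p
\]
is a weighted version of the Watts--Strogatz model \cite{WS}. For $Kp\le1$, cut the circle into at most $2/(Kp)$ arcs of length at most $Kp$. Each cut point separates a subset of the band $\{|x-y|\le p/2\}$ of area $p^2/4$. Therefore
\[
\beta(1-Kp)\le\mathtt{s}_K(U)\le\beta+1/(2K),
\]
and the ambiguity among regular networks lies between $\beta/4$ and $\beta$. For $\beta=0$, every regular sequence with the same limiting CHDs is within cut distance $o(p)$ of the ring, however fast $p$ tends to zero.

Now let $F$ be the triangle. Outside the band we have $U_F\le p$, and where $|x-y|>p$ we have $U_F\le p^2$. So $\mathtt{s}_K(U_F)\le1/(2K)+3p$, while $\tau_p(F,U)\ge\frac34(1-\beta)^3$. By Corollary \ref{cor:transform}, motif sampling determines $U^F$ up to cut distance $o(1)$ for every $\beta<1$. \hfill$\blacktriangle$
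\end{ex}

\appendix

\section{Proof of the stability inequalities}\label{app:stability}

Grothendieck's inequality holds with a constant less than $2$ (see \cite{AN}). That is, for every real matrix $(a_{ij})$ and vectors $u_i,v_j$ of norm at most $1$ in a real Hilbert space,
\[
\Big|\sum a_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\sigma_i,\sigma'_j=\pm1}\Big|\sum a_{ij}\sigma_i\sigma'_j\Big|.
\]
Let $D$ be a bounded kernel, and let $x\mapsto u_x$ and $y\mapsto v_y$ be bounded measurable maps into a separable Hilbert space. Approximating the maps by finitely valued ones, and splitting the signs into four rectangles, gives
\begin{equation}\label{eq:groth}
\Big|\int D(x,y)\langle u_x,v_y\rangle\,dx\,dy\Big|\le8\|D\|_\square\sup_x\|u_x\|\sup_y\|v_y\|.
\end{equation}

\begin{lemma}\label{lem:edge}
Let $F$ be a connected motif on $[r]$ with an edge $ab$. Let $U_{ij}\in\W_p$ for each other edge $ij$, let $g_i:[0,1]\to[0,1]$ be measurable, and let $D$ be a bounded kernel. Then
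\[
\Big|\int D(x_a,x_b)\prod_{ij\in E(F)\setminus\{ab\}}U_{ij}(x_i,x_j)\prod_ig_i(x_i)\,dx\Big|\le8p^{r-2}\|D\|_\square.
\]
\end{lemma}

\begin{proof}
Each component of $F-\{a,b\}$ is adjacent to $a$ only, to $b$ only, or to both. Let $I_a,I_b,I$ be the corresponding sets of nodes. Integrating the variables in $I_a$ and including $g_a$ gives a factor $\alpha(x_a)\in[0,p^{|I_a|}]$, because $F[I_a\cup\{a\}]$ is connected. Similarly, $I_b$ gives a factor $\beta(x_b)\in[0,p^{|I_b|}]$.

For $z\in[0,1]^I$, let $w(z)$ be the product of the node and edge factors inside $I$. Let $\phi_{x_a}(z)$ and $\psi_{x_b}(z)$ be the products over the edges from $a$ to $I$ and from $b$ to $I$. Put $u_x=\alpha(x)\phi_x\sqrt w$ and $v_y=\beta(y)\psi_y\sqrt w$ in $L^2([0,1]^I)$. The integral in the statement equals $\int D(x,y)\langle u_x,v_y\rangle$.

Since $\phi_x\le1$ and $F[I\cup\{a\}]$ is connected, $\int\phi_x^2w\le\int\phi_xw\le p^{|I|}$. Thus $\|u_x\|\le p^{|I_a|+|I|/2}$, and likewise $\|v_y\|\le p^{|I_b|+|I|/2}$. Now apply \eqref{eq:groth}.
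\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Replace $U$ by $W$ one edge at a time. Lemma \ref{lem:edge}, with $D=U-W$ and with indicators as $g_1$ and $g_r$, gives
\[
p\,|\tau_p(F,U)-\tau_p(F,W)|\le\|U_F-W_F\|_\square\le8e(F)\|U-W\|_\square.
\]
Optimizing over relabelings of $W$ proves \eqref{eq:counting}. The CHD bound follows from the inequality $|A/B-A'/B'|\le(|A-A'|+|B-B'|)/B$, valid for $B,B'>0$ and $0\le A'\le B'$. The bound for transforms follows from
\begin{equation}\label{eq:normalize}
\|U^F-W^F\|_\square\le\frac{\|U_F-W_F\|_\square+p\,|\tau_p(F,U)-\tau_p(F,W)|}{p\,\tau_p(F,U)},
\end{equation}
which is the triangle inequality through $W_F/\|U_F\|_1$.
\end{proof}

\section{Proof of the inverse stability inequality}\label{app:inverse}

In this appendix, $X=[0,1]$ carries the measure $\mu=\mathrm{Leb}/p$, and \emph{all integrals over $X$ are with respect to $\mu$}. Thus $p\mu(X)=1$, every degree $\int U(x,y)\,dy$ is at most $1$, and
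\[
\tau_p(H,U)=p\int\prod_{ij\in E(H)}U(x_i,x_j)\,dx.
\]
Write $e(A,B)=\int_{A\times B}U$, and let $U^{\circ j}$ be the kernel of the $j$th power of $U$ as an operator on $L^2(\mu)$. For a finite family $\Q$ of disjoint sets, not necessarily covering $X$, let
\[
\loss(\Q)=p\Big(e(X,X)-\sum_{C\in\Q}e(C,C)\Big).
\]
Then $\mathtt{s}_K(U)$ is the infimum of the loss over partitions into sets with $\mu(C)\le K$.

\subsection{Local functions}

An \emph{$r$-rooted motif} is a motif with $r$ distinct, ordered, pairwise non-adjacent roots, such that every component contains a root. Its \emph{density} at $(x_1,\dots,x_r)$ is the product of $U$ over its edges, integrated over the non-root variables. It lies in $[0,1]$.

A \emph{local function} of $r$ variables is a rule that assigns a measurable function on $X^r$ to every pair $(p,U)$ with $U\in\W_p$, and that is a limit of linear combinations of $r$-rooted densities, uniformly in $p$, $U$ and the point of $X^r$. The coefficients may not depend on $(p,U)$. A \emph{local parameter} is a function of $(p,U)$ that is a uniform limit of linear combinations of the $\tau_p(H,U)$ with $H$ connected. If $U_n,W_n\in\W_{p_n}$ are $(n,1/n)$-close, then the values of any local parameter on them differ by $o(1)$.

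\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(i)] Local functions are bounded. They are closed under permuting variables, adding unused variables, and applying continuous functions of finitely many arguments.
\item[(ii)] The kernel $U^{\circ j}$ is local for $j\ge2$. If $f(x_1,\dots,x_r,y)$ is local, then so is $\int U^{\circ j}(x_1,y)f\,dy$ for every $j\ge1$.
\item[(iii)] If $H$ is a connected motif on $[r]$ and $f$ is local in $r$ variables, then $p\int f\prod_{ij\in E(H)}U(x_i,x_j)\,dx$ is a local parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
An unused variable is an isolated root. Gluing two rooted motifs along their roots multiplies their densities. It creates no multiple edge, since roots are non-adjacent. So local functions form a uniformly closed algebra containing the constants, and (i) follows from the Weierstrass theorem.

For $j\ge2$, $U^{\circ j}$ is the density of a path rooted at its ends. Integrating a rooted density against $U(x_1,y)\,dy$ adds the edge $x_1y$ and unroots $y$, which gives another rooted motif. This operation does not increase the supremum norm, so it preserves locality. Applying it $j$ times, with auxiliary variables, proves (ii).

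For (iii), adding the edges of $H$ between the roots of a rooted motif gives a connected motif. A uniform error in $f$ is multiplied by at most $\tau_p(H,U)\le1$.
\end{proof}

\subsection{Making the parts well connected}

Fix $K\ge1$ and $\eps\in(0,1)$. The next lemma lets us confine the search for a partition to pairs of points joined by many short walks.

\begin{lemma}\label{lem:refine}
There are $J\ge2$ and $\theta\in(0,1)$, depending only on $K$ and $\eps$, such that the following holds with $R=\sum_{j=2}^JU^{\circ j}$. For every $p$ and $U\in\W_p$, there is a finite family $\mathcal P$ of disjoint sets with $\loss(\mathcal P)\le\mathtt{s}_K(U)+4\eps$, such that $\mu(C)\ge\theta$ and $R\ge\theta$ on $C\times C$ for all $C\in\mathcal P$.
\end{lemma}

\begin{proof}
Start from a partition into sets of measure at most $K$ with loss at most $\mathtt{s}_K(U)+\eps$. Let $B$ be a part and $m=\mu(B)$. It suffices to replace $B$ by sets of the required kind while losing at most $3\eps m$ of $e(B,B)$. If $m\le\eps$, discard $B$, since $e(B,B)\le m^2$. Assume $m>\eps$, and put $\gamma=\eps^2/(2\sqrt K)$.

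Let $T$ be the operator on $L^2(B)$ with kernel $U$. Its operator norm is at most $1$, and its squared Hilbert--Schmidt norm is at most $e(B,B)\le K$. For $x\in B$, let $u_x=T(U(x,\cdot)|_B)$. Then $\langle u_x,u_z\rangle\le U^{\circ4}(x,z)$. Let $O=\{x\in B:\|u_x\|<2\gamma\}$. By Cauchy--Schwarz,
\[
e(O,B)^2\le m\|T\mathbf 1_O\|^2=m\int_O\langle u_x,\mathbf 1_O\rangle\,dx\le2\gamma m^{5/2}\le\eps^2m^2.
\]
So discarding $O$ costs at most $2\eps m$.

At most $16K/\gamma^2$ eigenvalues of $T$ exceed $\gamma/4$ in absolute value, and $\|U(x,\cdot)\|_2\le1$. Hence every $u_x$ is within $\gamma/4$ of the unit ball of a fixed subspace of dimension at most $16K/\gamma^2$. We can therefore partition $B\setminus O$ into at most $N=N(K,\eps)$ measurable cells, on each of which $\|u_x-u_z\|\le\gamma$. For $x,z$ in the same cell,
\begin{equation}\label{eq:cell}
U^{\circ4}(x,z)\ge\|u_x\|^2-\gamma\|u_x\|\ge2\gamma^2.
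\end{equation}

Link two cells $Y,Y'$, possibly equal, if $e(Y,Y')\ge\zeta:=\eps^2/N^2$. Unlinked pairs carry total mass at most $\eps^2\le\eps m$. Discard the cells that have no link, and merge the others along connected components of the link graph. A cell with a link has measure at least $\zeta$, because degrees are at most $1$.

If $x,z$ lie in the same merged set, their cells are joined by a chain of $\ell$ links with $0\le\ell<N$. Using \eqref{eq:cell} inside each cell of the chain gives $U^{\circ(5\ell+4)}(x,z)\ge(2\gamma^2)^{\ell+1}\zeta^\ell$. Take $J=5N$ and $\theta=(2\gamma^2\zeta)^N$.
\end{proof}

Define
\[
\Omega=\{(x,z):R(x,z)\ge\theta/2\},\qquad M=2J/\theta,\qquad\chi=\min\{1,(2R/\theta-1)_+\}.
\]
The kernel $R$ is symmetric and $\int R(x,z)\,dz\le J$, so every section of $\Omega$ has measure at most $M$. The function $\chi$ is local, vanishes outside $\Omega$, and equals $1$ where $R\ge\theta$. We will also use the following rule:
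\begin{equation}\label{eq:rule}
\text{if $f(x_1,\dots,x_r,z)$ is local and vanishes for $(x_1,z)\notin\Omega$, then $\textstyle\int f\,dz$ is local.}
\end{equation}
Indeed, $f$ is $R(x_1,z)$ times the local function $f/\max\{R(x_1,z),\theta/2\}$, so Lemma \ref{lem:local}(ii) applies.

\subsection{A local fractional partition}

Let $\mathcal C$ be the convex set of measurable $\kappa:X^2\to\mathbb R$ with $0\le\kappa\le\chi/\theta$. We view $\kappa_x=\kappa(x,\cdot)$ as a fractional assignment of $x$ to centers, and give it the cost
\[
\Psi(\kappa)=p\int U(x,y)\Big(\|\kappa_x-\kappa_y\|_1+\Big|\int\kappa_x-1\Big|\Big)\,dx\,dy.
\]

\begin{prop}\label{prop:descent}
There is a local function $\kappa$, depending only on $K$ and $\eps$, such that $\kappa\in\mathcal C$ and $\Psi(\kappa)\le2\mathtt{s}_K(U)+10\eps$ for every $p$ and $U\in\W_p$.
\end{prop}

\begin{proof}
Take $\mathcal P$ from Lemma \ref{lem:refine}. Put $\kappa^*(x,z)=1/\mu(C)$ if $x,z\in C\in\mathcal P$, and $\kappa^*=0$ otherwise. Then $\kappa^*\in\mathcal C$. The bracket in $\Psi(\kappa^*)$ vanishes when $x,y$ lie in the same set. In all other cases it is at most $2$, including when $x$ or $y$ is uncovered. Hence $\Psi(\kappa^*)\le2\mathtt{s}_K(U)+8\eps$. The function $\kappa^*$ need not be local, and serves only for comparison.

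Let $\sigma=\eps/(2M+1)$ and $h(t)=\sqrt{t^2+\sigma^2}-\sigma$. Then $h$ is convex and even, $h(0)=0$, $|h'|\le1$, and $|t|-\sigma\le h(t)\le|t|$. The convex functional
\[
\Phi(\kappa)=p\int U(x,y)\Big(\int h\big(\kappa(x,z)-\kappa(y,z)\big)\,dz+h\Big(\int\kappa_x-1\Big)\Big)\,dx\,dy
\]
satisfies $\Psi-\eps\le\Phi\le\Psi$ on $\mathcal C$, since $\kappa_x-\kappa_y$ is supported on a set of measure at most $2M$.

We work in $L^2(\Omega,p\,dx\,dz)$, whose underlying measure has mass at most $M$. Put
\[
g[\kappa](x,z)=2\int U(x,y)h'\big(\kappa(x,z)-\kappa(y,z)\big)\,dy+h'\Big(\int\kappa_x-1\Big)\int U(x,y)\,dy.
\]
Then $|g[\kappa]|\le3$. Convexity of $h$, oddness of $h'$ and symmetry of $U$ give
\[
\Phi(\kappa^*)\ge\Phi(\kappa)+\langle g[\kappa],\kappa^*-\kappa\rangle\qquad(\kappa\in\mathcal C).
\]
With $\alpha=\eps/(9M)$, define
\[
\kappa^{(0)}=0,\qquad\kappa^{(t+1)}=\min\big\{\chi/\theta,\ (\kappa^{(t)}-\alpha g[\kappa^{(t)}])_+\big\}.
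\]
Each $\kappa^{(t)}$ lies in $\mathcal C$. Each is local by induction, using Lemma \ref{lem:local} and \eqref{eq:rule}. Truncation to $[0,\chi/\theta]$ does not increase the pointwise distance to $\kappa^*$, so
\[
\|\kappa^{(t+1)}-\kappa^*\|^2\le\|\kappa^{(t)}-\kappa^*\|^2-2\alpha\big(\Phi(\kappa^{(t)})-\Phi(\kappa^*)\big)+9\alpha^2M.
\]
Sum over $0\le t<L:=\lceil M/(\alpha\eps\theta^2)\rceil$, and let $\kappa$ be the average of these $L$ iterates. Since $\|\kappa^*\|^2\le M/\theta^2$, convexity gives
\[
\Phi(\kappa)-\Phi(\kappa^*)\le\frac M{2\alpha L\theta^2}+\frac{9\alpha M}2\le\eps.
\]
Thus $\Psi(\kappa)\le\Psi(\kappa^*)+2\eps$. All constants in the iteration depend only on $K$ and $\eps$.
\end{proof}

\subsection{Random rounding}

Fix $\kappa$ from Proposition \ref{prop:descent}, and let $\Lambda=\log(1/\eps)$. Take a Poisson process on $[0,\Lambda]\times X\times[0,1/\theta]$ with intensity $dt\,dz\,da$. A point $(t,z,a)$ \emph{claims} the set $\{x:\kappa(x,z)>a\}$, which has measure at most $M$. Its \emph{piece} consists of those $x$ that it claims and that no point with smaller $t$ claims. Let $\Q$ be the family of pieces of positive measure.

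For any finite family $\Q$ of disjoint sets and any motif $H$ on $[r]$, connected or not, put
\[
Z_H(U,\Q)=p\sum_{C\in\Q}\int_{C^r}\prod_{ij\in E(H)}U(x_i,x_j)\,dx.
\]
Note that $\loss(\Q)=\tau_p(K_2,U)-Z_{K_2}(U,\Q)$, where $K_2$ is a single edge.

\begin{prop}\label{prop:round}
The random family $\Q$ has the following properties.
\begin{enumerate}
\item[(i)] $\EE\loss(\Q)\le2\mathtt{s}_K(U)+11\eps$.
\item[(ii)] For every motif $H$, $\EE Z_H(U,\Q)$ is a local parameter.
\item[(iii)] $\operatorname{Var}Z_H(U,\Q)\le cp$, where $c$ depends only on $H$, $K$ and $\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $x=(x_1,\dots,x_r)$. Points that claim all of the $x_i$, and points that claim at least one of them, arrive at the respective rates
\[
A(x)=\int\min_i\kappa(x_i,z)\,dz,\qquad B(x)=\int\max_i\kappa(x_i,z)\,dz.
\]
The $x_i$ lie in one piece exactly when some point claims one of them and the first such point claims them all. This has probability
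\[
\rho(x)=A(x)\,w(B(x)),\qquad w(b)=\int_0^\Lambda e^{-bt}\,dt\ge\frac{1-\eps}{\max\{b,1\}}.
\]
For $r=2$ we have $B-A=\|\kappa_{x_1}-\kappa_{x_2}\|_1$ and $B\ge\int\kappa_{x_1}$. Therefore
\[
1-\rho\le\eps+1-\frac A{\max\{B,1\}}\le\eps+(B-A)+(1-B)_+\le\eps+\|\kappa_{x_1}-\kappa_{x_2}\|_1+\Big|\int\kappa_{x_1}-1\Big|.
\]
Integrating against $pU$ gives $\EE\loss(\Q)\le\eps+\Psi(\kappa)$, which proves (i).

A maximum is an alternating sum of minima over nonempty subsets, so $B$ is local by \eqref{eq:rule}. Hence $f(x,z)=w(B(x))\min_i\kappa(x_i,z)$ is local, and
\[
\EE Z_H=p\int f(x,z)\prod_{ij\in E(H)}U(x_i,x_j)\,dx\,dz.
\]
The function $f$ vanishes unless $(x_i,z)\in\Omega$ for every $i$. As in \eqref{eq:rule}, it equals $\prod_iR(x_i,z)$ times a local function. Expand each $R(x_i,z)$ as a sum over paths of lengths $2,\dots,J$ with new interior nodes. In every term, $H$ and these paths form a connected motif. Lemma \ref{lem:local}(iii) now proves (ii).

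Adding a Poisson point that claims a set $S$ changes the assignment only of elements of $S$. So the event that a tuple lies in one piece changes only if the tuple has a coordinate in $S$ and lies in one piece either before or after the addition. Such tuples have measure at most $2rM^r$, and $Z_H$ changes by at most $2rM^rp$. The Poisson Poincar\'e inequality \cite[Thm.~18.7]{LP} bounds the variance by the expected squared change under adding a point, integrated against the intensity. The total intensity is $\Lambda/(\theta p)$, which gives (iii).
\end{proof}

\subsection{Matching the pieces}

We use the following facts about dense graphons \cite{BCLSV,LovBook,Janson}. Graphons modulo cut distance zero form a compact metric space $\widetilde\W$. The functions $\hd(H,\cdot)$ are continuous on it and separate its points. A graphon on any probability space defines an element of $\widetilde\W$. Finally, $\dc(U,W)$ is the infimum, over couplings of the two underlying spaces, of the cut norm of
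\[
D\big((x,x'),(y,y')\big)=U(x,y)-W(x',y').
\]

\begin{lemma}\label{lem:match}
Let $U_n,W_n\in\W_{p_n}$. Let $\Q_n,\Q'_n$ be finite families of disjoint sets with measures in $(0,M]$, and let $\ell_n,\ell'_n$ be their losses in $U_n,W_n$. Suppose that $Z_H(U_n,\Q_n)-Z_H(W_n,\Q'_n)\to0$ for every motif $H$. Then
\[
\dc(U_n,W_n)/p_n\le\max\{\ell_n,\ell'_n\}+o(1).
\]
If $U_n,W_n$ are $p_n$-regular, the maximum can be replaced by $(\ell_n+\ell'_n)/4$.
\end{lemma}

\begin{proof}
It suffices to prove the bounds along some subsequence of any given subsequence. The \emph{type} of $C\in\Q_n$ is $(\mu(C),V_C)\in Y:=(0,M]\times\widetilde\W$, where $V_C$ is the restriction of $U_n$ to $C$ with normalized measure. Let $\nu_n$ be $p_n$ times the counting measure of the types. Define $\nu'_n$ in the same way from $W_n$ and $\Q'_n$. Then
\[
Z_H(U_n,\Q_n)=\int\phi_H\,d\nu_n,\qquad\phi_H(m,V)=m^{v(H)}\hd(H,V).
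\]
The span of the $\phi_H$ is a subalgebra of $C_0(Y)$ that separates points and vanishes nowhere. It is therefore dense. The measures $m\,d\nu_n$ and $m\,d\nu'_n$ have mass at most $1$. Their integrals of $\phi_H$ differ by $o(1)$, by the hypothesis for $H$ with an isolated node added. So along a subsequence they have a common vague limit, and hence $\nu_n,\nu'_n$ converge vaguely to a common Radon measure $\nu$ on $Y$.

Fix $\gamma\in(0,1)$, and choose $m_0\in(0,\gamma)$ with $\nu\{m=m_0\}=0$. Split the compact set $\{m\ge m_0\}$ into finitely many $\nu$-continuity sets, in each of which $m$ varies by at most $\gamma m_0$ and any two graphons are at distance less than $\gamma$. In each of these sets, the numbers of types from the two families differ by $o(1/p_n)$. Match as many as possible within each set, obtaining pairs $(C_j,C'_j)$. We now drop the index $n$. Since $e(C,C)\le\mu(C)^2$, the unmatched sets of either family contribute at most $\gamma+o(1)$ to $p\sum_Ce(C,C)$.

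Let $m_j=\min\{\mu(C_j),\mu(C'_j)\}$, which is at least $1-\gamma$ times each of the two measures. Choose a coupling of the normalized measures on $C_j$ and $C'_j$ under which $D$ has cut norm less than $\gamma$. Let $\pi_j$ be $m_j$ times this coupling. Both marginals of $\sum_j\pi_j$ are at most $\mu$. Adding the normalized product of the two remainders extends $\sum_j\pi_j$ to a measure $\pi$ on $X^2$ with both marginals equal to $\mu$. The measure
\[
\omega=\pi\otimes\pi-\sum_j\pi_j\otimes\pi_j
\]
is nonnegative, and
\[
p\int U(x,y)\,d\omega=p\,e(X,X)-p\sum_j\frac{m_j^2}{\mu(C_j)^2}e(C_j,C_j)\le\ell+3\gamma+o(1).
\]
Likewise $p\int W(x',y')\,d\omega\le\ell'+3\gamma+o(1)$. For any measurable $f,g:X^2\to[-1,1]$,
\[
\Big|p\sum_j\int D\,(f\otimes g)\,d(\pi_j\otimes\pi_j)\Big|\le4\gamma p\sum_jm_j^2\le4\gamma M.
\]

Since $p\pi$ couples Lebesgue measure with itself, $\dc(U,W)/p$ is at most the supremum of $|p\int D\,(f\otimes g)\,d(\pi\otimes\pi)|$ over indicators $f,g$. For such $f,g$, the contribution of $\omega$ is a difference of two nonnegative terms. It is therefore at most $\max\{\ell,\ell'\}+3\gamma+o(1)$ in absolute value.

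In the regular case, $D$ integrates to zero against $\pi$ in each argument. So we may replace $f,g$ by $f-\frac12,g-\frac12$ without changing the full integral. The contribution of $\omega$ is then at most $(\ell+\ell'+6\gamma)/4+o(1)$. Letting $\gamma\to0$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Suppose that (i) fails for some $K$ and some $\eps_0\in(0,1)$. Then there are $(n,1/n)$-close $U_n,W_n\in\W_{p_n}$ with
\[
\dc(U_n,W_n)/p_n>2\mathtt{s}_K(U_n)+\eps_0.
\]
Suppose first that $p_n$ is bounded away from zero along a subsequence. There $\hd(H,U_n)-\hd(H,W_n)\to0$ for connected $H$, and hence for all $H$. Compactness of $\widetilde\W$ gives $\dc(U_n,W_n)\to0$, a contradiction. So $p_n\to0$.

Construct the random families for $U_n$ and for $W_n$ with $\eps=\eps_0/12$, using the same local function $\kappa$. By Proposition \ref{prop:round}(ii), the two expectations of each $Z_H$ differ by $o(1)$. Enumerate the motifs as $H_1,H_2,\dots$. By Proposition \ref{prop:round}(iii), for both sequences,
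\[
\EE\sum_i2^{-i}\min\{1,|Z_{H_i}-\EE Z_{H_i}|\}\to0.
\]
We can therefore fix outcomes $\Q_n,\Q'_n$ for which every $Z_H$ is within $o(1)$ of its expectation. These satisfy the hypothesis of Lemma \ref{lem:match}. Since the loss equals $\tau_p(K_2,\cdot)-Z_{K_2}$, Proposition \ref{prop:round}(i) gives
\[
\ell'_n=\ell_n+o(1),\qquad\ell_n\le2\mathtt{s}_K(U_n)+11\eps+o(1).
\]
Lemma \ref{lem:match} now yields $\dc(U_n,W_n)/p_n\le2\mathtt{s}_K(U_n)+11\eps+o(1)$, a contradiction. The same argument proves (ii), where the lemma gives the bound $\mathtt{s}_K(U_n)+11\eps/2+o(1)$.
\end{proof}

\begin{rmk}\label{rmk:transfer}
The expected loss is a local parameter, and all pieces have measure at most $M$. Hence $\mathtt{s}_M(W)\le2\mathtt{s}_K(U)+12\eps$ whenever $U,W$ are $(k,\eta)$-close for suitable $k,\eta$. At bounded degree, the corresponding estimate in \cite[Cor.~12]{LovHyp} keeps the same scale but has order $\mathtt{s}\log(1/\mathtt{s})$. Here the scale grows, but the bound is linear and holds at every degree.
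\end{rmk}

\section{Proofs of the lower bound and the corollaries}\label{app:lower}

We return to Lebesgue measure on $[0,1]$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $\eta<1$. To each pair $(q,V)$ with $V\in\W_q$, associate the vector of the $\tau_q(H,V)$ over connected $H$ with at most $k$ nodes. These vectors lie in a finite-dimensional cube. So there is a finite list of pairs such that every pair is within $\eta/2$ of a listed pair in each coordinate, and every regular pair is within $\eta/2$ of a listed regular pair. Let $q_0$ be the least listed $q$, and put $K=4/(\eta q_0)$.

If $Kp\ge1$, then $\mathtt{s}_K(U)=0$ and we take $W=U$. Otherwise, let $(q,V)$ be a listed pair near $(p,U)$, chosen regular if $U$ is. Then $p/q<\eta/4$. Divide $[0,1]$ into $\lfloor q/p\rfloor-1$ intervals of length $p/q$ and one interval of length $\lambda\in[p/q,2p/q)$. Let $W$ be a rescaled copy of $V$ on the square of each of the former, the constant $p/\lambda$ on the square of the latter, and zero elsewhere.

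Then $W\in\W_p$, and $W$ is $p$-regular if $V$ is $q$-regular. For connected $H$,
\[
\tau_p(H,W)=(1-\lambda)\tau_q(H,V)+\lambda b\quad\text{for some }b\in[0,1].
\]
Since $\lambda\le\eta/2$, the networks $U$ and $W$ are $(k,\eta)$-close.

Any relabeling $W^\varphi$ vanishes between distinct parts of some partition into sets of measure at most $2p/q\le Kp$. Let $S$ be the union of a uniformly random subfamily of these parts. Then
\[
\|U-W^\varphi\|_\square\ge\EE\int_{S\times S^c}(U-W^\varphi)=\EE\int_{S\times S^c}U\ge p\,\mathtt{s}_K(U)/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ambiguity}]
The upper bounds follow from Theorem \ref{thm:inverse} by letting $n\to\infty$, then $\eps\to0$ and $K\to\infty$.

For the lower bounds, let $K(j)$ be given by Theorem \ref{thm:lower} for $(k,\eta)=(j,1/j)$. Since $\mathtt{s}_K$ is non-increasing in $K$, there are $n_1<n_2<\cdots$ with $\mathtt{s}_{K(j)}(U_{n_j})\ge\mathtt{s}(\U)-1/j$. Take $W_{n_j}$ from that theorem, and put $W_n=U_n$ for all other $n$.
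\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sampling}]
Take $k,\eta$ from Theorem \ref{thm:inverse}, and let $T$ be a tree containing every tree with at most $k$ nodes. By regularity, the restriction of a random homomorphism $T\to U$ to a subtree $F$ is a random homomorphism $F\to U$. Hence $\prod_{ij\in E(H)}U(x_i,x_j)\in[0,1]$ has mean $\hd(H,U\,|\,F)$.

By Hoeffding's inequality, a number $N$ of samples depending only on $k,\eta,\eps$ estimates all of these finitely many CHDs within $\eta/2$, with probability at least $1-\eps$. Let $\widehat U$ be any $p$-regular network whose CHDs are within $\eta/2$ of the estimates, if there is one. On the good event, $U$ itself qualifies, and every qualifying network is $(k,\eta)$-close to $U$. Apply Theorem \ref{thm:inverse}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transform}]
The automorphism makes $U_F$ symmetric. Keeping a spanning forest of $F$ rooted at $1$ and $r$ shows that $U_F\le1$. Keeping a spanning tree shows that its degrees are at most $p$. So $U_F\in\W_p$.

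For connected $H$, let $H*F$ be obtained by replacing each edge of $H$ with a copy of $F$ attached at $1$ and $r$. This is a connected motif with $v(H)+(r-2)e(H)$ nodes, and $\tau_p(H,U_F)=\tau_p(H*F,U)$. Take $(k_0,\eta)$ from Theorem \ref{thm:inverse} for $K$ and $\eps/2$, with $\eta\le\eps/2$, and let $k=k_0+rk_0^2$. If $U,W$ are $(k,\eta)$-close, then $U_F,W_F$ are $(k_0,\eta)$-close. Thus $\dc(U_F,W_F)/p\le2\mathtt{s}_K(U_F)+\eps/2$, and \eqref{eq:normalize} finishes the proof.
\end{proof}

\end{document}
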